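# SoftMuon Is Not Noisy Muon: The Tight Price of Smoothing the Matrix Sign With Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

SoftSignum and SoftMuon replace the hard sign in Signum and Muon by a temperature-controlled soft sign. Additive noise also softens a sign, and the SoftSignum direction is exactly the mean Signum direction under logistic noise. We ask whether SoftMuon is Muon with noise in the same sense. For $m\times n$ matrices with $m\ge n$, we prove that it is if and only if $n=1$. We then determine how well noise can do. The smoothness constant times the uniform error of the smoothed nuclear norm equals $n$ for SoftMuon, while its infimum over all noise distributions is $\Theta\big(n\log\frac{em}{m-n+1}\big)$. On square matrices this is $\Theta(n\log n)$, whereas Gaussian noise costs at least order $n^{3/2}$. A truncated matrix Student distribution attains the optimal order, and its analysis rests on an identity that exchanges noise and regularization. Finally, matrix Cauchy noise reproduces the stationarity measure of SoftMuon up to absolute constants, which Gaussian noise cannot do.

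## 1. Introduction

Training a layer of a neural network means solving
$$\min_{\Theta\in\mathbb R^{m\times n}} f(\Theta)$$
from stochastic gradients. Optimizers based on a Linear Minimization Oracle (LMO) keep a momentum matrix $M$ and discard its magnitude. Signum (Bernstein et al., 2018) moves along the entrywise sign of $M$. Muon (Jordan et al., 2024) moves along $\operatorname{Muon}(M)=UV^\top$, where $M=U\operatorname{diag}(\sigma)V^\top$ is a compact SVD.

Both maps are discontinuous, and there are two ways to smooth them.

1) **Regularization.** Feoktistov et al. (2026) add a strongly convex term to the LMO. This gives the SoftSignum direction $\tanh(\tau M)$, applied entrywise, and the SoftMuon direction
$$\Phi_\tau(M)=M(M^\top M+\tau^{-2}I)^{-1/2}.$$

2) **Noise.** One can keep the hard map and perturb its input, deliberately or through mini-batching. The mean direction is then a smoothed sign.

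For Signum the two mechanisms coincide. If $\zeta$ has the logistic distribution function $(1+\tanh\tau x)/2$, then $\mathbb E\operatorname{sign}(x+\zeta)=\tanh(\tau x)$. So the mean effect of lowering the temperature of SoftSignum can be obtained by raising the noise level of Signum. SoftMuon is designed as the spectral counterpart of SoftSignum, which suggests a question:

*Is SoftMuon just Muon with noise? If not, how much does the best noise lose?*

The closest earlier results concern Gaussian noise. R. Jiang et al. (2026) show that it matches the potential of SoftMuon as a smoothing of the nuclear norm, up to a factor of order $\sqrt{m/(m-n-1)}$, when $m\ge n+2$. This factor grows polynomially near the square shape, and the square case is not covered. We consider all noise distributions and all shapes.

We make four contributions.

1) **Exact Emulation.** Noise reproduces SoftMuon if and only if the parameter is a vector. For matrices it also fails to reproduce spectral $\tanh$ and spectral clipping. On square matrices, its distance to SoftMuon is at least an absolute constant.

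2) **A Lower Bound for Every Noise.** Any noise loses a factor of order $\log\frac{em}{m-n+1}$ against SoftMuon in the trade-off between smoothness and uniform error.

3) **A Matching Construction.** Truncated matrix Student noise attains this factor for every shape. On square matrices it reduces the loss of Gaussian noise from at least order $\sqrt n$ to order $\log n$.

4) **Convergence Without the Logarithm.** The mean Muon direction under matrix Cauchy noise satisfies a SoftMuon-type convergence guarantee, in the same stationarity measure and with dimension-free constants.

## 2. Noisy Relaxation of Sign-Based Updates

### 2.1 Noisy Muon Update

We assume $m\ge n\ge1$, since transposition covers the other case, and write
$$d=m-n+1,\qquad \Lambda=\log\frac{em}{d},\qquad J=\begin{pmatrix}I_n\\0\end{pmatrix}\in\mathbb R^{m\times n}.$$
The nuclear norm is $\|\cdot\|_*$, the Euclidean norm of a vector is $|\cdot|$, and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. A Gaussian matrix has independent standard normal entries.

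A *noise* is a random matrix $Z\in\mathbb R^{m\times n}$ whose law does not depend on $M$. We assume no moments, no symmetry and no independence between entries. Its mean direction and its potential are
$$P_Z(M)=\mathbb E\operatorname{Muon}(M+Z),\qquad F_Z(M)=\mathbb E\big[\|M+Z\|_*-\|Z\|_*\big].$$
The second integrand is bounded by $\|M\|_*$ in absolute value. Thus $F_Z$ is finite and convex, and $P_Z(M)$ is a subgradient of $F_Z$ at $M$. In the same way, $\Phi_\tau=\nabla F_\tau$ for
$$F_\tau(M)=\frac1\tau\sum_{i=1}^n\Big(\sqrt{1+\tau^2\sigma_i(M)^2}-1\Big).$$

### 2.2 Temperature and Smoothing Error

The temperature of SoftMuon is the Lipschitz constant of $\Phi_\tau$ in the Frobenius norm. Accordingly, let $\tau(Z)\in(0,\infty]$ be the Lipschitz constant of $P_Z$. Define the smoothing error and the *cost* by
$$b(Z)=\sup_M\big(\|M\|_*-F_Z(M)\big),\qquad \kappa(Z)=\tau(Z)\,b(Z),$$
with $\kappa(Z)=\infty$ when $\tau(Z)=\infty$. Since $F_{aZ}(M)=aF_Z(M/a)$, rescaling the noise does not change its cost. This product is the usual measure of the quality of a smoothing (Nesterov, 2005; Beck & Teboulle, 2012).

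The cost also has a meaning in the framework of Feoktistov et al. (2026). If $\tau=\tau(Z)<\infty$, the regularizer $V_Z=\tau F_Z^*$ is 1-strongly convex, and
$$P_Z(M)=\arg\max_D\Big\{\langle M,D\rangle-\tfrac1\tau V_Z(D)\Big\},\qquad \kappa(Z)=\sup_{\|D\|_{\rm op}\le1}V_Z(D).$$
So the cost is the height of the regularizer that the noise induces. SoftMuon has temperature $\tau$ and smoothing error $n/\tau$, so **its cost is $n$**.

### 2.3 Student and Cauchy Noise

Our constructions use the matrix Student distribution (Dickey, 1967).

> **Algorithm 1: Student noise $S_q$**
>
> **Input:** an integer $0\le q\le d-1$.
> 1. Set $p=n+q$.
> 2. Draw independent Gaussian matrices $G\in\mathbb R^{m\times p}$ and $Y\in\mathbb R^{n\times p}$.
> 3. **Return** $S_q=GY^+=GY^\top(YY^\top)^{-1}$.

We use it in two ways.

**(i) Truncated Student noise.** Take $q=\lfloor d/2\rfloor$ and let $Z_\star$ be $S_q$ conditioned on $\|S_q\|_*\le200\,n\Lambda$. We show that this event has probability at least $1/2$.

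**(ii) Cauchy noise.** For $\tau>0$, let $C_\tau=\frac{4}{\pi\tau}\sqrt{n/m}\;S_0$.

## 3. Limits of Noise and Convergence

### 3.1 Exact Emulation

**Theorem 3.1 (Exact emulation).**

(i) *Let $n=1$, and let $g\in\mathbb R^m$ and $w\in\mathbb R^{m+1}$ be independent Gaussian vectors. Then $Z=g/(\tau|w|)$ satisfies $P_Z=\Phi_\tau$.*

(ii) *Let $n\ge2$. Let $h:[0,\infty)\to[0,1]$ be continuous, with $h(0)=0$ and $1-h(\sigma)=O(\sigma^{-2})$ as $\sigma\to\infty$. Then no noise satisfies*
$$P_Z(M)=U\operatorname{diag}(h(\sigma_i))V^\top\quad\text{for all }M=U\operatorname{diag}(\sigma_i)V^\top.$$

*Proof.* See Appendix B.

Part (ii) covers SoftMuon, $h(\sigma)=\tanh(\tau\sigma)$ and $h(\sigma)=\min\{1,\tau\sigma\}$. The obstruction persists as a square layer becomes wide.

**Corollary 3.2 (Uniform gap).** *For each $d\ge1$ there is $\varepsilon_d>0$ such that, for all $n\ge2$, $m=n+d-1$, $\tau>0$ and every noise $Z$,*
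$$\sup_M\|P_Z(M)-\Phi_\tau(M)\|_{\rm op}\ge\varepsilon_d .$$

### 3.2 Optimal Cost

Our main result determines the best possible cost up to absolute constants.

**Theorem 3.3 (Price of noise).** *For all $m\ge n\ge1$,*
$$\frac{n\Lambda}{192}\ \le\ \inf_Z\kappa(Z)\ \le\ \kappa(Z_\star)\ \le\ 1020\,n\Lambda .$$
*A Gaussian matrix $G\in\mathbb R^{m\times n}$ has $\kappa(G)\ge\frac n4\sqrt{m/d}$.*

*Proof.* See Appendix C for the lower bounds and Appendix D for the upper bound.

| Smoothing | Cost for $m\times n$ | Cost for $n\times n$ |
|---|---|---|
| SoftMuon | $n$ | $n$ |
| Best noise | $\Theta(n\log(em/d))$ | $\Theta(n\log(en))$ |
| Gaussian noise | $\Omega(n\sqrt{m/d})$ | $\Omega(n^{3/2})$ |

### 3.3 Convergence Analysis

Feoktistov et al. (2026) measure stationarity by $\tau^{-1}F_\tau(\nabla f)$. For this purpose it is enough to match $F_\tau$ up to a constant factor, and then the logarithm disappears.

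**Theorem 3.4 (Constant-factor emulation).** *Let $c=1/12800$. For all $m\ge n\ge1$ and $\tau>0$, we have $\tau(C_\tau)\le\tau$ and*
$$c\,F_\tau(M)\le F_{C_\tau}(M)\le2F_\tau(M)\qquad\text{for all }M.$$
*In contrast, every Gaussian noise $aG$ with $\tau(aG)\le\tau$ satisfies*
$$\lim_{M\to0}\frac{F_{aG}(M)}{F_\tau(M)}\le2\sqrt{d/m}.$$

*Proof.* See Appendix E.

**Assumption 3.5.** The objective satisfies $f\ge f^*$ and has an $L$-Lipschitz gradient in the Frobenius norm. Given the past, $g_k$ has mean $\nabla f(\Theta_k)$ and $\mathbb E\|g_k-\nabla f(\Theta_k)\|_F^2\le\nu^2$.

**Corollary 3.6 (Convergence rate).** *Under Assumption 3.5, let $\beta\in(0,1)$, $M_0=g_0$ and*
$$M_k=\beta M_{k-1}+(1-\beta)g_k,\qquad \Theta_{k+1}=\Theta_k-\delta P_{C_\tau}(M_k),$$
*where $0<\delta\tau\le(1-\beta)/(2L)$. Then, for every $K\ge1$,*
$$\frac cK\sum_{k=0}^{K-1}\frac{\mathbb E F_\tau(\nabla f(\Theta_k))}{\tau}\le\frac{f(\Theta_0)-f^*}{\delta\tau K}+\frac{(1-\beta)\nu^2}{2}+\frac{\nu^2}{2K(1-\beta)} .$$

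### 3.4 Discussion of the Bounds

**Source of the logarithm.** The obstruction is heterogeneity of the spectrum. SoftMuon treats a singular direction in the same way whatever the other singular values are. Under noise, once $n-k$ directions are saturated, only a $(d-1+k)\times k$ corner of $Z$ acts on the remaining ones. Every such corner must smooth on its own. Each $k$ therefore imposes a condition on the singular values of $Z$, and on square matrices these conditions add up to a harmonic series.

**Exchange of noise and regularization.** For square matrices and $C=S_0$, the identity behind our upper bound is
$$\mathbb E\log\det\big(t^2I+(M+sC)^\top(M+sC)\big)=\mathbb E\log\det\big(s^2I+(M+tC)^\top(M+tC)\big)$$
for $s,t>0$. The Hessian in $M$ is at most $2/t^2$ by the left side and at most $2/s^2$ by the right side. Integrating over $t$ recovers the nuclear norm and gives a dimension-free smoothness constant. Lemma D.2 is the rectangular version.

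**Preconditioned temperatures.** R. Jiang et al. (2026) replace $1/\tau$ by a matrix $H\succeq0$ of size $n\times n$. Their admissible smoothings $\Psi(M;H)$ satisfy, among other conditions,
$$\Psi(0;H)\le\alpha_1\operatorname{tr}H,\qquad \Psi(M+D;H)+\Psi(M-D;H)-2\Psi(M;H)\le\alpha_2\operatorname{tr}(DH^{-1}D^\top)\tag{1}$$
for $H\succ0$. They obtain $\alpha_1\alpha_2=(\sqrt m+\sqrt n)/\sqrt{m-n-1}$ with Gaussian noise. Under this stronger requirement, their factor has the best possible order among all noises.

**Proposition 3.7.** *If $\Psi(M;H)=\mathbb E\|M+Z_H\|_*$ satisfies (1) for some family of noises $Z_H$, then $\alpha_1\alpha_2\ge\frac12\sqrt{m/d}$.*

*Proof.* See Appendix C.

**Scope.** All results concern mean directions. A single draw of $\operatorname{Muon}(M+Z)$ has additional variance. The constants are not optimized, and we report no experiments.

## 4. Related Work

**Soft and noisy Muon.** The map $\Phi_\tau$ appears as soft spectral clipping in X. Jiang et al. (2026). Its potential is the hyperbolic smoothing that R. Jiang et al. (2026) compare with Gaussian smoothing. Their result gives $\kappa(G)\le n(\sqrt m+\sqrt n)/\sqrt{m-n-1}$ for $m\ge n+2$, which is the best earlier bound on a noise cost that we know. Xie (2026) computes the response of Muon to a small signal under Gaussian noise and studies the remaining fluctuations. These works do not optimize over noise laws.

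**Perturbation and regularization.** It is classical that perturbation induces a regularizer and that the converse holds in one dimension. The converse can fail on the simplex (Hofbauer & Sandholm, 2002; Abernethy et al., 2014; Kim & Tewari, 2019). Duchi et al. (2012) study randomized smoothing of general convex functions. Abernethy et al. (2015) study invariant matrix perturbations, mainly for the largest eigenvalue. Our results concern the spectral-norm ball and quantify the failure of the converse there.

**Ratios of Gaussian matrices.** Haagerup & Schultz (2009) use the free analogue of $S_0$ to regularize determinants. Their determinant formula corresponds to the case $t=0$ of the exchange identity above. Forrester (2025) surveys other dualities in random matrix theory. The two-parameter identity is an elementary consequence of rotation invariance, but we know of no earlier use of it for smoothing a norm.

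## 5. Conclusion

Regularization and noise give the same mean direction for Signum and different ones for Muon. No noise reproduces SoftMuon when both dimensions exceed one, and the best noise has a cost larger by a factor of order $\log\frac{em}{m-n+1}$. Heavy-tailed noise with dependent entries attains this factor. Cauchy noise matches the stationarity measure of SoftMuon up to constants.

## Appendix A. Basic Properties of Noise

Write $\Delta_DF(M)=F(M+D)+F(M-D)-2F(M)$. A finite convex function has a $\tau$-Lipschitz gradient exactly when all its second differences are at most $\tau\|D\|_F^2$. Hence
$$\tau(Z)\le\tau\iff\Delta_DF_Z(M)\le\tau\|D\|_F^2\quad\text{for all }M,D.\tag{2}$$

We use three published facts.

**(F1)** (Watson, 1992.) Let $A=U\Sigma V^\top$ be a compact SVD. The quantity $\|TA+E\|_*-T\|A\|_*$ is nonincreasing in $T>0$, and as $T\to\infty$ it tends to
$$\langle UV^\top,E\rangle+\|(I-UU^\top)E(I-VV^\top)\|_* .$$
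In particular, $\|A+E\|_*-\|A\|_*$ is at least this limit.

**(F2)** (Lewis, 1995.) If $u:\mathbb R^n\to\mathbb R$ is convex and invariant under permutations and sign changes, then $X\mapsto u(\sigma(X))$ is convex.

**(F3)** (Muirhead, 1982, §3.2.) Let $Y$ be a $k\times p$ Gaussian matrix with $p\ge k$. Then $\log\det(YY^\top)$ is integrable, and $1/(u^\top(YY^\top)^{-1}u)\sim\chi^2_{p-k+1}$ for each unit vector $u$. Consequently, $\mathbb E\operatorname{tr}(YY^\top)^{-1}=k/(p-k-1)$ when $p\ge k+2$.

Call $Z$ *symmetric* if $-Z$ has the same law as $Z$.

**Lemma A.1 (Smoothing error).** *Every noise has $b(Z)\ge\mathbb E\|Z\|_*$, with equality if $Z$ is symmetric. A symmetric vector noise $z$ with $\tau(z)\le\tau$ has $\mathbb E|z|\ge1/(2\tau)$.*

*Proof.* The two variables $nT+\|Z\|_*-\|\pm TJ+Z\|_*$ are nonnegative and have means at most $b(Z)$. By (F1), their average tends to $\|Z\|_*$ as $T\to\infty$. Fatou's lemma gives the inequality.

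For symmetric $Z$, the bound $\|M+Z\|_*+\|M-Z\|_*\ge2\|M\|_*$ gives $F_Z(M)\ge\|M\|_*-\mathbb E\|Z\|_*$, and equality follows.

Finally, $F_z$ is even, so (2) yields $|x|-\mathbb E|z|\le F_z(x)\le\tau|x|^2/2$. Take $|x|=1/\tau$. ∎

**Symmetrization.** Let $\tilde Z=UZV^\top$, where $U$ and $V$ are Haar orthogonal matrices independent of each other and of $Z$. Then $F_{\tilde Z}(M)=\mathbb E F_Z(U^\top MV)$. So $\tau(\tilde Z)\le\tau(Z)$, and $F_{\tilde Z}=F_Z$ whenever $F_Z$ depends only on singular values.

We call such a noise *invariant*. It is symmetric and has the law of $U\operatorname{diag}(s)V^\top$, where the singular values $s$ of $Z$ are independent of $U,V$. The second moments of Haar matrices give
$$\mathbb E[\tilde Z_{ij}\tilde Z_{i'j'}\mid s]=\mathbf 1\{i=i',\,j=j'\}\,\frac{|s|^2}{mn}.\tag{3}$$

**Lemma A.2 (Corners).** *For $1\le k\le n$, let $Z^{(k)}$ be the lower right $(d-1+k)\times k$ block of $Z$. Then*
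$$F_{Z^{(k)}}(M)=\lim_{T\to\infty}\Big[F_Z\big(\operatorname{diag}(TI_{n-k},M)\big)-F_Z\big(\operatorname{diag}(TI_{n-k},0)\big)\Big].$$
*In particular, $\tau(Z^{(k)})\le\tau(Z)$.*

*Proof.* By (F1),
$$\|\operatorname{diag}(TI_{n-k},M)+Z\|_*-(n-k)T\ \longrightarrow\ \sum_{i\le n-k}Z_{ii}+\|M+Z^{(k)}\|_* .$$
Subtract the same expression at $M=0$. The difference is bounded by $\|M\|_*$, so dominated convergence applies. The inequality in (2) passes to the limit. ∎

## Appendix B. Exact Emulation

### B.1 Proof of Theorem 3.1

**(i)** By scaling, take $\tau=1$. Let $\chi_k$ denote the norm of a Gaussian vector in $\mathbb R^k$, independent of $g$. Dividing the density of $\chi_{m+1}$ by its argument gives a multiple of the density of $\chi_m$. So there is $a>0$ such that
$$\mathbb E\big[\varphi(\chi_{m+1})/\chi_{m+1}\big]=a\,\mathbb E\varphi(\chi_m)\qquad\text{for all }\varphi\ge0.$$
The choice $\varphi(y)=y$ shows that $a\,\mathbb E\chi_m=1$.

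By rotation invariance, $|\chi_mx+g|$ has the law of $\big||x|g'+g\big|$, where $g'$ is an independent copy of $g$. Therefore
$$\mathbb E|x+Z|=a\,\mathbb E|\chi_mx+g|=a\sqrt{1+|x|^2}\;\mathbb E\chi_m=\sqrt{1+|x|^2}.$$
Thus $F_Z=F_1$ and $P_Z=\Phi_1$.

**(ii)** Suppose such a noise exists. Put $A(T)=\int_T^\infty(1-h)$, so that $A(0)>0$ and $A(T)=O(1/T)$. Integrating the subgradient $P_Z$ along the segment from $0$ to $M$ gives
$$F_Z(M)=\sum_i\big(\sigma_i-A(0)+A(\sigma_i)\big).$$
We may therefore take $Z$ invariant. Lemma A.1 gives $\mathbb E\|Z\|_*=b(Z)=nA(0)$. Lemmas A.2 and A.1 give $\mathbb E|z|=A(0)$ for the corner $z=Z^{(1)}\in\mathbb R^d$, together with the formula for $F_z$. Hence
$$\mathbb E\|TJ+Z\|_*=nT+nA(T),\qquad \mathbb E|Te_1+z|=T+A(T).\tag{4}$$
Let $v=\mathbb E\|Z\|_F^2/(mn)\in(0,\infty]$. We compare the two identities in (4) as $T\to\infty$.

The variable $R_T=T\big(\|TJ+Z\|_*-nT-\langle J,Z\rangle\big)$ is nonnegative and has mean $nTA(T)$. Let $B=(J^\top Z+Z^\top J)/2$. Expanding
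$$\|TJ+Z\|_*=T\operatorname{tr}\big(I+2B/T+Z^\top Z/T^2\big)^{1/2}$$
shows that $R_T\to\frac12(\|Z\|_F^2-\|B\|_F^2)$. This limit is half the squared norm of the projection of $Z$ onto a subspace of dimension $mn-n(n+1)/2$. By (3) and Fatou's lemma,
$$v\Big(d-1+\frac{n-1}{2}\Big)\le2\liminf_{T\to\infty}TA(T)<\infty.\tag{5}$$
Since $n\ge2$, we conclude that $v<\infty$.

For the corner, the inequality $|x|\le(|x|^2+T^2)/(2T)$ gives
$$0\le T\big(|Te_1+z|-T-z_1\big)\le|z|^2/2 .$$
The middle term has mean $TA(T)$ and tends to $(|z|^2-z_1^2)/2$. By dominated convergence, $2TA(T)\to v(d-1)$. Inserting this in (5) gives $v(n-1)\le0$, a contradiction. ∎

### B.2 Proof of Corollary 3.2

By scaling, take $\tau=1$. If the claim fails for some $d$, there are noises of possibly different sizes whose errors $\varepsilon_i$ tend to zero. For each of them, $F_Z-F_1$ is $\varepsilon_i$-Lipschitz in the nuclear norm. This property survives symmetrization. It also passes to corners by Lemma A.2, because $F_1$ is additive over diagonal blocks.

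We thus obtain invariant $(d+1)\times2$ noises $Z_i$ with
$$|F_{Z_i}(M)-F_1(M)|\le\varepsilon_i\|M\|_* ,$$
and the same bound holds for the vectors $z_i=Z_i^{(1)}$.

If $|z|\ge T$, then $\frac12(|z+Te_1|+|z-Te_1|)\le\sqrt{|z|^2+T^2}\le|z|+T/2$. By symmetry,
$$T-1-\varepsilon_iT\le F_{z_i}(Te_1)\le T-\tfrac T2\,\mathbb P(|z_i|\ge T).$$
So $\mathbb P(|z_i|\ge T)\le2/T+2\varepsilon_i$. Every entry of $Z_i$ has the law of a coordinate of $z_i$, so the sequence $(Z_i)$ is tight.

Let $Z$ be a weak subsequential limit. The integrand defining $F_Z(M)$ is bounded and continuous, so $F_Z=F_1$. This contradicts Theorem 3.1(ii). ∎

## Appendix C. Lower Bounds

For $s_1\ge\dots\ge s_n\ge0$, put $r_j=(\sum_{i\ge j}s_i^2)^{1/2}$. We need one direction of Stechkin's classical inequality:
$$\sum_j\frac{r_j}{\sqrt j}\le2\sum_is_i.\tag{6}$$
To prove it, note that the left side is a norm of $s$, and that $s$ is a nonnegative combination of indicators of sets $\{1,\dots,N\}$. For such an indicator, the left side is at most $\sqrt N\sum_{j\le N}j^{-1/2}\le2N$.

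**Lemma C.1 (Each corner forces a tail).** *Let $Z$ be invariant, with $\tau(Z)\le1$ and singular values $s$. For $1\le j\le\lceil n/4\rceil$,*
$$\mathbb E\,r_j\ge\frac1{16}\sqrt{\frac{mn}{d+4(j-1)}} .$$

*Proof.* Let $k=4j-3\le n$. Split $Z=U\operatorname{diag}(s)V^\top$ into its first $j-1$ singular components and the rest. This gives $Z^{(k)}=A+B$ with $\operatorname{rank}A\le j-1$. By (3), applied to the remaining components,
$$\mathbb E[\|B\|_*\mid s]\le\sqrt k\,\mathbb E[\|B\|_F^2\mid s]^{1/2}=k\sqrt{\frac{d-1+k}{mn}}\;r_j.\tag{7}$$

Let $J_k$ be the matrix $J$ of size $(d-1+k)\times k$. Projecting $J_k$ away from the column and row spaces of $A$ removes two matrices, each of rank at most $j-1$ and operator norm at most one. What remains has nuclear norm at least $k-2(j-1)\ge k/2$. Applying (F1) with $E=\pm J_k/2$ and adding gives
$$\|A+J_k/2\|_*+\|A-J_k/2\|_*-2\|A\|_*\ge k/2 .$$
Replacing $A$ by $A+B$ changes the left side by at most $4\|B\|_*$. By Lemma A.2 and (2),
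$$k/4\ \ge\ \Delta_{J_k/2}F_{Z^{(k)}}(0)\ \ge\ k/2-4\,\mathbb E\|B\|_* .$$
Thus $\mathbb E\|B\|_*\ge k/16$, and (7) completes the proof. ∎

### C.1 Proof of the Lower Bounds in Theorem 3.3

We may assume $\tau(Z)<\infty$ and rescale so that $\tau(Z)=1$. By Lemma A.1, it suffices to bound $\mathbb E\|Z\|_*$ from below. Symmetrization preserves this quantity and does not increase the temperature. With $N=\lceil n/4\rceil$, Lemma C.1 and (6) give
$$\mathbb E\|Z\|_*\ge\frac{\Sigma}{32},\qquad \Sigma=\sum_{j=1}^N\sqrt{\frac{mn}{j\,(d+4(j-1))}} .$$
Since $d+4(j-1)\le m$, we have $\Sigma\ge\sqrt{nN}\ge n/2$. Since $j\le d+4(j-1)$, we also have
$$\Sigma\ge n\sum_{j=1}^N\frac1{d+4(j-1)}\ge\frac n4\log\frac{d+4N}{d}\ge\frac n4\log\frac md .$$
Together these give $n\Lambda\le6\Sigma$, and so $\kappa(Z)\ge n\Lambda/192$.

For Gaussian noise, $\mathbb E|G^{(1)}|\le\sqrt d$. Lemmas A.1 and A.2 then give
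$$\tau(G)\ge\frac1{2\sqrt d}.\tag{8}$$
By Hölder's inequality,
$$\mathbb E\|G\|_*\ge\frac{(\mathbb E\|G\|_F^2)^{3/2}}{(\mathbb E\operatorname{tr}(G^\top G)^2)^{1/2}}=\frac{mn}{\sqrt{m+n+1}}\ge n\sqrt{m/3}.$$
Multiplying the last two bounds proves the Gaussian claim. ∎

### C.2 Proof of Proposition 3.7

Take $H=\operatorname{diag}(\varepsilon,\dots,\varepsilon,1)$ and $Z=UZ_H$, where $U$ is an independent Haar orthogonal matrix. Both inequalities in (1) remain valid for this noise. By the limit in Lemma A.2, the symmetric vector $z=Z^{(1)}$ has $\tau(z)\le\alpha_2$.

The vector $z$ consists of $d$ coordinates of the rotation-invariant vector $Ze_n\in\mathbb R^m$. So Lemma A.1 gives
$$\frac1{2\alpha_2}\le\mathbb E|z|\le\sqrt{d/m}\;\mathbb E|Ze_n|\le\sqrt{d/m}\;\mathbb E\|Z\|_*\le\sqrt{d/m}\;\alpha_1(1+n\varepsilon).$$
Let $\varepsilon\to0$. ∎

## Appendix D. Analysis of Student Noise

Fix $0\le q\le d-1$, so that $p=n+q\le m$. Let $G$, $Y$ and $S=S_q$ be as in Algorithm 1. We first bound the temperature of $S$ and then its size.

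### D.1 Temperature

Put $\ell_t(X)=\log\det(I+X^\top X/t^2)$. From $\int_0^\infty\log(1+\sigma^2/t^2)\,dt=\pi\sigma$ we obtain
$$\|X\|_*=\frac1\pi\int_0^\infty\ell_t(X)\,dt,\qquad \int_0^\infty|\ell_t(X+D)-\ell_t(X)|\,dt\le\pi n\|D\|_{\rm op}.\tag{9}$$
The second bound holds because each singular value moves by at most $\|D\|_{\rm op}$. It justifies the uses of Fubini's theorem below.

**Lemma D.1 (Curvature of the log-determinant).** *For $A\succ0$, the function $\varphi(X)=\log\det(A+X^\top X)$ satisfies $\Delta_E\varphi(X)\le2\operatorname{tr}(EA^{-1}E^\top)$.*

*Proof.* Apply the tangent inequality for the concave function $\log\det$ at $B=A+X^\top X$. The terms linear in $E$ cancel. What remains is $2\operatorname{tr}(B^{-1}E^\top E)$, and $B\succeq A$. ∎

Given $Y$, choose an orthogonal matrix $O=(O_1\ O_2)$ whose last $q$ columns span $\ker Y$. Put $G_i=GO_i$ and $Y_1=YO_1$. Then $S=G_1Y_1^{-1}$, and conditionally on $Y$ the matrices $G_1,G_2$ are independent and Gaussian.

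Let $\Pi$ be the orthogonal projection onto the complement of the column space of $G_2$, with $\Pi=I$ if $q=0$. Then $\Pi$ is independent of $S$ and its law is rotation invariant. Define
$$\psi_t(M)=\mathbb E\,\ell_t\big(\Pi(M+S)\big),\qquad W=\begin{pmatrix}G\\Y\end{pmatrix},\qquad R=\begin{pmatrix}I_m&M\\0&tI_n\end{pmatrix}.$$

**Lemma D.2 (Exchange identity).** *There is a finite constant $c_t$, independent of $M$, such that*
$$\begin{aligned}\psi_t(M)+c_t&=\mathbb E\log\det(W^\top R^\top RW)\\&=\mathbb E\log\det\big(G^\top G+(M^\top G+tY)^\top(M^\top G+tY)\big).\end{aligned}$$

*Proof.* With $X=M+S$,
$$RWO=\begin{pmatrix}XY_1&G_2\\tY_1&0\end{pmatrix}.$$
Taking a Schur complement in its Gram matrix gives
$$\det(W^\top R^\top RW)=\det(G_2^\top G_2)\,\det(Y_1)^2\,\det(t^2I+X^\top\Pi X).$$
The logarithms of the left side and of the first two factors are integrable, by (F3) and the invertibility of $R$. This proves the first equality.

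The matrices $R^\top R$ and $RR^\top$ are orthogonally similar, and the law of $W$ is rotation invariant. We may therefore replace $RW$ by
$$R^\top W=\begin{pmatrix}G\\M^\top G+tY\end{pmatrix},$$
which gives the second equality. ∎

The next lemma removes the projection.

**Lemma D.3 (Projection preserves curvature).** *Let $N_q(X)=\mathbb E\|\Pi X\|_*$ and $\theta=(d-q)/d$. Then $N_q-\theta\|\cdot\|_*$ is convex.*

*Proof.* By rotation invariance, $N_q(X)=u(\sigma(X))$, where $u(x)=N_q(\operatorname{diag}x)$ is convex and invariant under permutations and sign changes.

For $x\ge0$, apply (F1) with $A=\Pi\operatorname{diag}(x_1,\dots,x_{n-1},0)$ and $E=\Pi\operatorname{diag}(0,\dots,0,x_n)$. The last column of $A$ is zero, so the inner product term vanishes. We obtain
$$u(x)\ge u(x_1,\dots,x_{n-1},0)+x_n\,\mathbb E\rho,$$
where
$$\rho=\operatorname{dist}\big(\Pi e_n,\operatorname{span}(\Pi e_1,\dots,\Pi e_{n-1})\big)=\operatorname{dist}\big(e_n,\operatorname{span}(e_1,\dots,e_{n-1})+\ker\Pi\big).$$
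After deleting the first $n-1$ coordinates, $\rho$ is the distance in $\mathbb R^d$ from a unit vector to the span of $q$ Gaussian vectors. Hence $\rho\le1$ and $\mathbb E\rho\ge\mathbb E\rho^2=\theta$.

Thus $x_n\mapsto u(x)-\theta x_n$ is convex on $[0,\infty)$ and minimal at zero, so it is nondecreasing. By symmetry, $u(x)-\theta\|x\|_1$ is convex and coordinatewise nondecreasing on the nonnegative orthant. It depends only on $(|x_i|)_i$, so it is convex on $\mathbb R^n$. Now apply (F2). ∎

**Lemma D.4 (Temperature bound).**
$$\tau(S_q)\le\frac{d}{d-q}\cdot\frac4\pi\sqrt{\frac{n+q}{m}} .$$

*Proof.* Lemma D.1 with $A=t^2I$ and $E=\Pi D$ gives $\Delta_D\psi_t\le2t^{-2}\|D\|_F^2$. Next apply Lemma D.1 to the last expression in Lemma D.2, with $A=G^\top G$ and $E=D^\top G$. This gives
$$\Delta_D\psi_t\le2\,\mathbb E\operatorname{tr}\big(D^\top G(G^\top G)^{-1}G^\top D\big)=\frac{2p}{m}\|D\|_F^2 .$$
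By Lemma D.3, the independence of $\Pi$ and $S$, and (9),
$$\begin{aligned}\theta\,\Delta_DF_S(M)&\le\mathbb E\,\Delta_DN_q(M+S)=\frac1\pi\int_0^\infty\Delta_D\psi_t(M)\,dt\\&\le\frac2\pi\|D\|_F^2\int_0^\infty\min\{p/m,\,t^{-2}\}\,dt=\frac4\pi\sqrt{\frac pm}\,\|D\|_F^2 .\end{aligned}$$
The claim follows from (2). ∎

### D.2 Size

**Lemma D.5 (Singular values).** *Let $s_1\ge s_2\ge\dots$ be the singular values of $S_q$, padded with zeros. For $0<a\le1$,*
$$\mathbb E\sum_{i\ge3}s_i^a\le2\sum_{j=1}^n\Big(\frac{mn}{j(q+j)}\Big)^{a/2},\qquad \mathbb E\|S_q\|_F^{1/2}\le3\Big(\frac{mn}{q+1}\Big)^{1/4}.$$

*Proof.* Let $1\le j\le n-2$, and form $Y'$ by deleting the last $j+1$ rows of $Y$. The columns of $Y^+-(Y'^+\ \ 0)$ lie both in the row space of $Y$ and in $\ker Y'$. This intersection has dimension $j+1$. So $S$ differs from $(GY'^+\ \ 0)$ by a matrix of rank at most $j+1$. The Eckart–Young theorem and (F3) give
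$$j\,\mathbb E s_{2j+1}^2\le\mathbb E\sum_{i\ge j+2}s_i^2\le\mathbb E\|GY'^+\|_F^2\le\frac{mn}{q+j}.$$
For $j>n-2$ we have $s_{2j+1}=0$. The first claim follows from $\sum_{i\ge3}s_i^a\le2\sum_{j\ge1}s_{2j+1}^a$ and Jensen's inequality.

For the second claim, let $\gamma\in\mathbb R^n$ be an independent Gaussian vector. By (F3), $|S\gamma|$ has the law of $\chi_m\chi_n/\chi_{q+1}$ with independent factors. Convexity of $y\mapsto y^{-1/4}$ gives $\mathbb E(\chi_k^2/k)^{-1/4}\le\mathbb E|\gamma_1|^{-1/2}$ for every $k$. Hence
$$\mathbb E|S\gamma|^{1/2}\le\Big(\frac{mn}{q+1}\Big)^{1/4}\,\mathbb E|\gamma_1|^{-1/2}.$$
Given $S$, the ratio $|S\gamma|^2/\|S\|_F^2$ is a convex combination of squared standard normals. Concavity of $y\mapsto y^{1/4}$ then gives
$$\mathbb E|S\gamma|^{1/2}\ge\mathbb E\|S\|_F^{1/2}\;\mathbb E|\gamma_1|^{1/2}.$$
Finally, $\mathbb E|\gamma_1|^{-1/2}/\mathbb E|\gamma_1|^{1/2}=\Gamma(1/4)/(\sqrt2\,\Gamma(3/4))<3$. ∎

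### D.3 Proof of the Upper Bound in Theorem 3.3

Take $q=\lfloor d/2\rfloor$. Lemma D.4 gives $\tau(S)\le8/\pi$. Since $q+j\ge(d+j)/2$ for $j\ge1$, Lemma D.5 gives
$$\mathbb E\sum_{i\ge3}s_i\le2\sqrt{2mn}\int_0^n\frac{dx}{\sqrt{x(x+d)}}=4\sqrt{2mn}\,\operatorname{arsinh}\sqrt{n/d}\le8n\Lambda .$$
To check the last step, consider two cases.

- If $d\ge n$, use $m\le2d$ and $\operatorname{arsinh}x\le x$.
- If $d<n$, use $m\le2n$ and $\operatorname{arsinh}x\le1+\log x$ for $x\ge1$.

Next, $s_1+s_2\le\sqrt2\,\|S\|_F$, $q+1\ge d/2$ and $m\le nd$. So Lemma D.5 gives $\mathbb E(s_1+s_2)^{1/2}\le3\sqrt{2n}$. Combining the two estimates,
$$\mathbb E\|S\|_*^{1/2}\le5\sqrt{2n\Lambda}.$$
By Markov's inequality, the event $\|S\|_*\le200\,n\Lambda$ has probability at least $1/2$.

Second differences of a norm are nonnegative, so conditioning on this event at most doubles their mean. Thus $\tau(Z_\star)\le16/\pi$. The noise $Z_\star$ is symmetric, so Lemma A.1 gives $b(Z_\star)\le200\,n\Lambda$. The product is below $1020\,n\Lambda$. ∎

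## Appendix E. Cauchy Noise and Convergence

### E.1 Proof of Theorem 3.4

Put $\omega=\sqrt{m/n}$. By scaling, we may take $\tau=4/(\pi\omega)$, so that $C_\tau=S_0=:C$. Lemma D.4 gives $\tau(C)\le\tau$. For the singular values $\sigma_i$ of $M$, the definition of $F_\tau$ implies
$$\frac12\sum_i\min\Big\{\frac{\tau\sigma_i^2}{2},\sigma_i\Big\}\le F_\tau(M)\le\sum_i\frac{\sigma_i^2}{1/\tau+\sigma_i}.\tag{10}$$

**Upper bound.** Split $M=M'+M''$ according to whether a singular value is at most $2/\tau$ or larger. The function $F_C$ is even, $\tau$-smooth and 1-Lipschitz in the nuclear norm. By (10),
$$F_C(M)\le\tfrac\tau2\|M'\|_F^2+\|M''\|_*\le2F_\tau(M).$$

**Lower bound.** Here $\Pi=I$, so (9) gives
$$F_C(M)=\frac1\pi\int_0^\infty\big(\psi_t(M)-\psi_t(0)\big)\,dt .$$
By Lemma D.2, $\psi_t(M)+c_t=Q(x)$, where $x\in\mathbb R^{m+n}$ lists the logarithms of the eigenvalues of $R^\top R$ and
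$$Q(x)=\mathbb E\log\det\big(W^\top\operatorname{diag}(e^x)W\big).$$
The function $Q$ is permutation invariant. It is convex because the Cauchy–Binet formula writes its integrand as a log-sum-exp. The partial derivatives of the integrand are the diagonal entries of a rank-$n$ orthogonal projection. Hence $Q$ is differentiable, and its partial derivatives sum to $n$.

In the singular bases of $M$, the matrix $R$ splits into $I_{m-n}$ and the blocks $\begin{pmatrix}1&\sigma_i\\0&t\end{pmatrix}$. The two squared singular values of a block have product $t^2$, and the larger is at least $\max\{1,t^2\}+\sigma_i^2$. So $(0,2\log t)$ is a convex combination of their pair of logarithms and the swapped pair. Convexity and permutation invariance of $Q$ imply that $\psi_t(M)\ge\psi_t(0)$ for every $t>0$.

Now let $t\ge1$. The two squared singular values can be written as $t^2e^{u_i}$ and $e^{-u_i}$, with $u_i\ge\log(1+\sigma_i^2/t^2)$. At $M=0$, the $m$ partial derivatives of $Q$ belonging to the rows of $G$ are equal and sum to
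$$\eta(t)=\mathbb E\operatorname{tr}\big[G(G^\top G+t^2Y^\top Y)^{-1}G^\top\big]=\mathbb E\sum_i\frac{s_i^2}{t^2+s_i^2},$$
where $s_i$ are the singular values of $C$. The other $n$ partial derivatives each equal $1-\eta(t)/n$. The tangent inequality for $Q$ gives
$$\psi_t(M)-\psi_t(0)\ge\Big(1-\frac{\eta(t)}n-\frac{\eta(t)}m\Big)\sum_iu_i .$$

Since $y^2/(1+y^2)\le\sqrt y$, Lemma D.5 with $q=0$ and $a=1/2$ gives
$$\eta(t)\le t^{-1/2}\,\mathbb E\sum_is_i^{1/2}\le t^{-1/2}(mn)^{1/4}\big(6+4\sqrt n\big)\le10\,n\sqrt{\omega/t}.$$
Thus $\eta(t)\le n/4$ for $t\ge t_0=1600\,\omega=6400/(\pi\tau)$. Using $\log(1+\sigma^2/t^2)\ge\sigma^2/(t+\sigma)^2$ and (10), we obtain
$$F_C(M)\ge\frac1{2\pi}\sum_i\int_{t_0}^\infty\frac{\sigma_i^2}{(t+\sigma_i)^2}\,dt=\frac1{2\pi}\sum_i\frac{\sigma_i^2}{t_0+\sigma_i}\ge\frac{F_\tau(M)}{12800}.$$

**Gaussian noise.** The map $P_{aG}$ is smooth and odd, and its Jacobian at zero is $\frac{\mathbb E\|G\|_*}{a\,mn}I$ (Xie, 2026, Proposition 3.1). We have $\mathbb E\|G\|_*\le n\sqrt m$, and (8) gives $a\ge1/(2\tau\sqrt d)$. So the Hessian of $F_{aG}$ at zero is a multiple of the identity not exceeding $2\tau\sqrt{d/m}$. The Hessian of $F_\tau$ at zero is $\tau I$, which proves the claim. ∎

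### E.2 Proof of Corollary 3.6

We follow the descent and momentum argument of Feoktistov et al. (2026). Write $F=F_{C_\tau}$, $P_k=\nabla F(M_k)$ and $\xi_k=M_k-\nabla f(\Theta_k)$. Since $F$ is convex and $\tau$-smooth, with $F(0)=0$ and $\nabla F(0)=0$,
$$\begin{aligned}F(\nabla f(\Theta_k))&\le F(M_k)-\langle P_k,\xi_k\rangle+\tfrac\tau2\|\xi_k\|_F^2,\\F(M_k)&\le\langle P_k,M_k\rangle-\tfrac1{2\tau}\|P_k\|_F^2 .\end{aligned}$$
Put $x=\delta\tau L$. Combining these inequalities with the smoothness of $f$ gives
$$\delta F(\nabla f(\Theta_k))\le f(\Theta_k)-f(\Theta_{k+1})-\frac{\delta}{2\tau}(1-x)\|P_k\|_F^2+\frac{\delta\tau}2\|\xi_k\|_F^2.\tag{11}$$

Unbiasedness and Young's inequality give
$$\mathbb E\|\xi_{k+1}\|_F^2\le\beta\,\mathbb E\|\xi_k\|_F^2+\frac{L^2\delta^2}{1-\beta}\,\mathbb E\|P_k\|_F^2+(1-\beta)^2\nu^2 .$$
Since $\mathbb E\|\xi_0\|_F^2\le\nu^2$, summation yields
$$\sum_{k<K}\mathbb E\|\xi_k\|_F^2\le\frac{\nu^2}{1-\beta}+\frac{L^2\delta^2}{(1-\beta)^2}\sum_{k<K}\mathbb E\|P_k\|_F^2+K(1-\beta)\nu^2 .$$
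Insert this into the sum of (11) over $k<K$. The coefficient of $\sum_k\mathbb E\|P_k\|_F^2$ is
$$-\frac\delta{2\tau}\Big(1-x-\frac{x^2}{(1-\beta)^2}\Big),$$
which is negative because $x\le(1-\beta)/2$. Drop this term, divide by $\delta\tau K$, and use $F\ge cF_\tau$ from Theorem 3.4. ∎
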